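# A sharp threshold for the failure of line-search interior methods on random nonconvex constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wächter and Biegler showed by a small example that line-search interior methods may be unable to approach feasibility. This paper studies when that happens and, in two random models, how often. The methods considered are all those that linearize the slack equations $c(x)-s=0$ and keep $s$ positive by shortening the step. Apart from a borderline case, a second-order condition decides whether an infeasible point with slacks of size $\varepsilon$ can be left in one step, in order $1/\varepsilon$ steps, or never.

The main result concerns $m$ independent Gaussian random constraints on $\mathbb R^n$ with squared exponential covariance, and initial slacks $\max\{c_i,\varepsilon\}$. As $n\to\infty$, there is a sharp threshold at $m/n\approx10.267$. Above it, if $\varepsilon$ is below a constant independent of $n$, every method in the class stays within $O(\varepsilon)$ of its infeasible starting point. Below it, some admissible sequence of steps, not necessarily Newton steps, reaches a feasible point. For sufficiently many random range constraints, the whole class fails from a full annulus of starting points, although the constraint violation has no infeasible stationary point.

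**Key words.** Nonlinear programming, interior method, infeasibility, jamming, Gaussian random field, sharp threshold.

**AMS subject classifications.** 90C51, 90C26, 90C30, 60G60.

## 1. Introduction

We ask whether a line-search interior method can find a feasible point of

$$(P)\qquad \underset{x\in\mathbb R^n}{\text{minimize}}\ \ f(x)\quad\text{subject to}\quad c_i(x)\ge0,\quad i=1,\dots,m,$$

where $f$ and $c$ are twice continuously differentiable. Such a method is usually applied to the slack variable reformulation

$$(P_{sl})\qquad \text{minimize}\ \ f(x)\quad\text{subject to}\quad c(x)-s=0,\quad s\ge0 .$$

Given $x^{(0)}$, a common choice of initial slacks is

$$s_i^{(0)}=\max\{c_i(x^{(0)}),\varepsilon\},\qquad i=1,\dots,m,\tag{1.1}$$

for a small $\varepsilon>0$. Another possibility is the shift reformulation

$$(P_{sh})\qquad \text{minimize}\ \ f(x)\quad\text{subject to}\quad c(x)+w\ge0,\quad w=0 .$$

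Wächter and Biegler [WB00] found a well-posed instance of $(P_{sl})$, with $n=1$ and $m=2$, on which a large class of methods never comes close to feasibility. Sporre and Forsgren [SF02] described the multiplier search directions during such a failure, for both reformulations and for penalty-barrier methods. They closed by asking how frequent this kind of behavior is. It is commonly regarded as rare [NW06, Chapter 19].

We show that in two natural random models the failure is the typical outcome once there are enough constraints per variable. For Gaussian random fields with squared exponential covariance, started from (1.1) with small $\varepsilon$, Theorem 4.1 gives the exact asymptotic ratio at which the whole class breaks down:

$$\omega^*=\max_{t\ge0}\ \frac{2\pi(2+t)^2}{(1+t^2)(\pi-\arctan t)+t}\approx10.267 .\tag{1.2}$$

Section 2 defines the class of methods and reviews earlier work. Section 3 characterizes, up to a borderline case, the infeasible boundary points that trap all these methods. Section 4 proves the threshold. Section 5 treats range constraints, for which the class fails while penalty-barrier trajectories have only feasible limit points.

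### 1.1. Notation

We write $g$ for the gradient of $f$ and $J$ for the Jacobian of $c$. For a symmetric matrix $W$, the vector $c''(x)[W]$ has components $\operatorname{tr}(\nabla^2c_i(x)W)$. An index set used as a subscript selects rows. Vector inequalities are componentwise, as are $z_+=\max\{z,0\}$ and $z_-=\max\{-z,0\}$. The vector of ones is $e$. Norms are Euclidean or spectral.

## 2. Background

### 2.1. The class of methods

We use the class of [WB00], applied to $(P_{sl})$.

**Algorithm 2.1.** *Line-search interior method with arbitrary directions.*

Choose $x^{(0)}$ and $s^{(0)}>0$;
**for** $k=0,1,\dots$
  Choose $\Delta x^{(k)},\Delta s^{(k)}$ with $J(x^{(k)})\Delta x^{(k)}-\Delta s^{(k)}=s^{(k)}-c(x^{(k)})$;
  Choose $\alpha^{(k)}\in(0,1]$ with $s^{(k)}+\alpha^{(k)}\Delta s^{(k)}>0$;
  $(x^{(k+1)},s^{(k+1)})\leftarrow(x^{(k)},s^{(k)})+\alpha^{(k)}(\Delta x^{(k)},\Delta s^{(k)})$;
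**end**

A finite or infinite sequence generated in this way is a *run*. A statement about all runs holds for every objective, Hessian approximation, barrier update, merit function and filter. Restoration phases, second-order corrections and slack resets are not part of the class.

With $d=\alpha\Delta x$ and $r=c(x)-s$, a step reads

$$x^+=x+d,\qquad s^+=s+J(x)d+\alpha r,\tag{2.1}$$

and hence

$$r^+=(1-\alpha)r+R,\qquad R=c(x+d)-c(x)-J(x)d.\tag{2.2}$$

Two simple facts will be used repeatedly. First, a step remains admissible when it is shortened. Second, we may allow $\alpha=0$ in (2.1) when constructing a finite run. Indeed, for fixed displacements $d$ the slacks depend continuously on the step lengths, so zero step lengths can afterwards be replaced by small positive ones.

Primal-dual barrier methods belong to the class. Their directions satisfy

$$(B+J^TDJ)\Delta x=-g+J^TD(\mu\Lambda^{-1}e-r),\qquad D=\operatorname{diag}(\lambda_i/s_i),\tag{2.3}$$

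where $\mu$ is the barrier parameter, $\Lambda=\operatorname{diag}(\lambda_i)$ contains the positive multipliers, and $B$ is the Hessian of the Lagrangian or a substitute for it.

For $(P_{sh})$, linearizing $w=0$ gives $w^+=(1-\alpha)w$. With $s=c(x)+w$ and $r=-w$, this is (2.2) with $R$ replaced by zero. Following [SF02], a step is said to *tunnel* if $c(x)+w>0$ fails somewhere between its endpoints. A sequence of steps for $(P_{sh})$ without tunneling is called a *shift run*.

### 2.2. Related work

The example of [WB00] was examined further by Benson, Shanno and Vanderbei [BSV04], who proposed remedies, and by Byrd, Marazzi and Nocedal [BMN04], who studied Newton iterations with nonstationary limits. Sporre and Forsgren [SF02] assume that the failure takes place. Under boundedness assumptions, they show that the multiplier directions diverge along a linear dependence among the constraint gradients. Dependences of this kind are the vectors $y$ of Section 3. Later work has largely aimed at algorithms outside the class, with restoration phases [WB06] or nonlinear slack updates [HY18]. We know of no earlier characterization of the points that trap the whole class, nor of any estimate of their probability.

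Several ideas below come from elsewhere. The use of convexity to give the remainder $R$ a sign goes back to [WB00]. The ratio $4$ in Theorem 4.1(iii) reflects Wendel's theorem [Wen62] on random vectors in a half-space. The uniform bound on the spectral edge in Lemma 4.1 follows an idea of Subag [Sub21]. Montanari and Subag [MS23] obtain algorithmic thresholds for Gaussian equations on a sphere, using first the linear part of the equations and then the Hessian. Our construction in Section 4.2 is similar in spirit, but the problem and the class of methods differ.

## 3. General analysis

When the linearized constraints leave no room, slack can be created only through the remainder $R$ in (2.2). We first bound the amount created, and then show how a run can exploit it.

### 3.1. Confinement of the iterates

The constant in the following lemma does not depend on the dimensions, which is essential in Section 4.

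**Lemma 3.1.** *Let $\bar x$, an index set $\mathcal A$, a unit vector $y\ge0$ indexed by $\mathcal A$, and numbers $L>0$ and $\gamma\in(0,1]$ be given. Assume that, for all $u$ and all $x$ with $\|x-\bar x\|\le\gamma$,*

$$\|c_{\mathcal A}(\bar x)\|\le L,\qquad\|J_{\mathcal A}(\bar x)\|\le L,\qquad\|c_{\mathcal A}''(x)[uu^T]\|\le L\|u\|^2,\tag{3.1a}$$

$$\|(J_{\mathcal A}(\bar x)u)_-\|\ge\gamma L\|u\|,\tag{3.1b}$$

$$J_{\mathcal A}(\bar x)^Ty=0,\qquad y^Tc_{\mathcal A}(\bar x)\le-\gamma L.\tag{3.1c}$$

*There is a constant $C$, depending only on $\gamma$, such that a run with $\delta=\|x^{(0)}-\bar x\|+\|s^{(0)}_{\mathcal A}\|/L\le1/C$ satisfies*

$$\|x^{(N)}-\bar x\|+\frac{\|s_{\mathcal A}^{(N)}\|}{L}+\sum_{k<N}\alpha^{(k)}\le C\delta,\qquad\|c(x^{(N)})_-\|\ge\frac{\gamma L}2\tag{3.2}$$

*in each of the following cases:*

*(a) $\sum_{i\in\mathcal A}y_i\nabla^2c_i(x)\succeq\gamma LI$ whenever $\|x-\bar x\|\le\gamma$;*

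*(b) $N\le1/(C\delta)$;*

*(c) $\|\Delta x^{(k)}\|\le1/(C\delta)$ for all $k<N$.*

*A shift run with $\delta\le1/C$ satisfies (3.2) for all $N$.*

**Proof.** Drop the constraints outside $\mathcal A$ and scale $c$ and $s$ so that $L=1$. Put $\eta=\gamma/2$ and $\rho=\eta^2$. Define the sublinear function $\nu(z)=y^Tz+\eta\|z\|$, and let

$$z=c(\bar x)-r,\qquad V=\nu(z).$$

Suppose that $s\ge0$ and that $u=x-\bar x$ has norm at most $\rho$. Then $z=s-J(\bar x)u-\bar R$ with $\|\bar R\|\le\|u\|^2/2$. Thus (3.1c) gives $y^Tz\ge-\|u\|^2/2$. Since $J(\bar x)u\ge-z-\bar R$, (3.1b) gives $\|z\|\ge\gamma\|u\|-\|u\|^2/2$. Consequently,

$$\rho\|u\|\le\eta\|z\|-\tfrac12\|u\|^2\le V\le2(\|u\|+\|s\|).\tag{3.3}$$

By (2.2), $z^+=(1-\alpha)z+\alpha c(\bar x)-R$. As $V\ge0$ and $\nu(c(\bar x))\le-\eta$, a step between two such points satisfies

$$V^+\le V-\eta\alpha+\nu(-R).\tag{3.4}$$

We always have $\nu(-R)\le\|d\|^2$. In case (a), $\nu(-R)\le(\eta-\gamma)\|d\|^2/2\le0$. For a shift run this term is absent.

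Let $\rho_1=5\delta/\rho$, which is at most $\rho$ if $C$ is large. Assume for the moment that $x^{(0)},\dots,x^{(N)}$ lie in the closed ball of radius $\rho_1$ about $\bar x$. Then $\|d^{(k)}\|\le2\rho_1$. For large $C$, case (b) gives $\sum_{k<N}\|d^{(k)}\|^2\le4N\rho_1^2\le2\delta$. Likewise, case (c) gives $\|d^{(k)}\|^2\le2\rho_1\alpha^{(k)}/(C\delta)\le\eta\alpha^{(k)}/2$. In every case, summing (3.4) and using $V^{(0)}\le2\delta$ yields

$$V^{(N)}+\frac\eta2\sum_{k<N}\alpha^{(k)}\le4\delta.\tag{3.5}$$

By (3.3), $\|x^{(N)}-\bar x\|\le4\delta/\rho<\rho_1$.

If the run left the ball, we could shorten the first step that does so and end on the boundary. This preserves (a), (b) and (c), and contradicts the strict inequality just proved. Hence the temporary assumption holds.

The first part of (3.2) now follows from (3.3), (3.5) and $\|s\|\le\|z\|+2\|u\|$. The second follows from $\|c(x)_-\|\ge-y^Tc(x)\ge\gamma-\rho^2/2$. ∎

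### 3.2. Escape by oscillation

Let $W=\sum_{j=1}^nd_jd_j^T$ be positive semidefinite, and let $h>0$. Take $2n$ steps (2.1) with $\alpha=0$ and displacements $\sqrt h\,d_1,-\sqrt h\,d_1,\dots,\sqrt h\,d_n,-\sqrt h\,d_n$. We call this an *oscillation*. It returns $x$ to its old value. The slacks vary by $O(\sqrt h)$ along the way, and their net change is

$$\sum_{j=1}^n\big(J(x)-J(x+\sqrt h\,d_j)\big)\sqrt h\,d_j=-h\,c''(x)[W]+o(h),\tag{3.6}$$

uniformly for $x$ in bounded sets.

**Lemma 3.2.** *Let $x(t)\in\mathbb R^n$ and $\sigma(t)\in\mathbb R^m$ be continuously differentiable on $[t_1,t_2]$, with $\sigma(t)>0$. Assume that for each $t$ there is $W\succeq0$ such that*

$$J(x(t))x'(t)-c''(x(t))[W]>\sigma'(t).\tag{3.7}$$

*Then, from any $(x(t_1),s)$ with $s\ge\sigma(t_1)$, some finite run reaches $x(t_2)$ with slacks larger than $\sigma(t_2)$.*

**Proof.** By compactness, finitely many matrices $W$ suffice, and (3.7) holds with a uniform margin. Divide the interval into pieces of small length $h$. At $(x(t),s)$ with $s\ge\sigma(t)$, perform an oscillation followed by the step $d=x(t+h)-x(t)$, $\alpha=0$. The slacks stay positive because $\sigma$ is bounded away from zero. By (3.6) and (3.7), they end above $\sigma(t+h)$. Induction over the pieces completes the proof. ∎

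### 3.3. Characterization of traps

**Definition 3.1.** *Let $\bar s\ge0$ and $\mathcal A=\{i:\bar s_i=0\}$. The point $(\bar x,\bar s)$ is blocked if the system $J_{\mathcal A}(\bar x)u+a\,c_{\mathcal A}(\bar x)\ge0$, $a\ge0$, has only the solution $(u,a)=0$. For a blocked point, let*

$$\kappa=\max\Big\{\lambda_{\min}\Big(\sum_{i\in\mathcal A}y_i\nabla^2c_i(\bar x)\Big):\ y\ge0,\ \|y\|=1,\ J_{\mathcal A}(\bar x)^Ty=0,\ y^Tc_{\mathcal A}(\bar x)\le0\Big\}.$$

At a blocked point, (3.1) holds for some $y$, $L$ and $\gamma$. Indeed, (3.1b) follows by compactness of the unit sphere, and (3.1c) by Farkas' lemma. In particular, $\kappa$ is well defined.

**Theorem 3.1.** *Let $\bar s\ge0$, and assume that $c_i(\bar x)<0$ for some $i$ with $\bar s_i=0$. Let $N(\varepsilon)$ be the least number of steps in which a run from $(\bar x,\bar s+\varepsilon e)$ can reach $\|x-\bar x\|\ge\rho$. For each sufficiently small $\rho>0$, the following holds for all sufficiently small $\varepsilon>0$.*

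*(i) If $(\bar x,\bar s)$ is not blocked, then $N(\varepsilon)=1$.*

*(ii) If it is blocked and $\kappa<0$, then $\varepsilon N(\varepsilon)$ lies between two positive constants.*

*(iii) If it is blocked and $\kappa>0$, then $N(\varepsilon)=\infty$. Moreover, every run starting sufficiently near $(\bar x,\bar s)$ satisfies (3.2) for all $N$.*

**Proof.** (i) Let $(u,a)\ne0$ solve the system in Definition 3.1. Then $u\ne0$, since $c_{\mathcal A}(\bar x)$ has a negative component. Take $d=tu$ and $\alpha=ta$ with $t=\rho/\|u\|$. For small $\rho$, we get $s^+_{\mathcal A}\ge(1-\alpha)\varepsilon e>0$, and the other slacks also remain positive.

(ii) The lower bound follows from Lemma 3.1(b). For the upper bound, we claim that there are $u$, $a\ge0$ and $W\succeq0$ with

$$J_{\mathcal A}(\bar x)u+a\,c_{\mathcal A}(\bar x)-c_{\mathcal A}''(\bar x)[W]>0.$$

Otherwise, a unit vector $y\ge0$ separates the convex cone of such vectors from the positive orthant. This $y$ is admissible in Definition 3.1 and gives $\kappa\ge0$, a contradiction.

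At $(x,s)$ near $(\bar x,\bar s)$, let $\sigma=\min_{i\in\mathcal A}s_i$ and $h=(\theta\sigma)^2$. Perform an oscillation followed by the step $d=hu$, $\alpha=ha$. For a small fixed $\theta>0$, the slacks stay positive. By (3.6), there are constants $\beta,K>0$ and a neighborhood of $(\bar x,\bar s)$ in which this cycle raises each component of $s_{\mathcal A}$ by at least $\beta h$ and moves $(x,s)$ by at most $Kh$.

The total movement is thus at most $K/\beta$ times the increase of $\sigma$. Hence the cycles can be repeated until all slacks exceed some $\sigma_0>0$ independent of $\varepsilon$. Doubling $\sigma$ takes $O(1/\sigma)$ cycles, so $O(1/\varepsilon)$ cycles suffice. For small $\rho$, one more step gives $\|x-\bar x\|\ge\rho$.

(iii) Add to a maximizer in Definition 3.1 a small multiple of a vector satisfying (3.1c), and normalize. For small $\gamma$, Lemma 3.1(a) applies to the resulting vector. ∎

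Suppose that $(P)$ is feasible and that each $\nabla^2c_i$ is a constant multiple of the identity. For $y$ as in (3.1c), the quadratic $y^Tc_{\mathcal A}$ is stationary and negative at $\bar x$, but nonnegative at a feasible point. It is therefore strictly convex, and *every* blocked point falls under (iii). This covers the Wächter–Biegler constraints $c(x)=(x^2-1,\ x-\frac12)^T$, for which $(\bar x,0)$ is blocked whenever $\bar x<0$.

By Lemma 3.1(c), the escape in case (ii) requires very long search directions. Under the following assumptions, a primal-dual method does not produce them.

**Corollary 3.1.** *Let $(\bar x,\bar s)$ be blocked, let any $n$ rows of $J(\bar x)$ be linearly independent, and fix $K>0$. Consider runs whose directions satisfy (2.3) with $\|B\|\le K$, $0\le\mu\le K$ and $\lambda_i(1+s_i)\ge1/K$ for all $i$. Every such run starting sufficiently near $(\bar x,\bar s)$ satisfies (3.2) for all $N$.*

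**Proof.** We show by induction that $\|\Delta x^{(k)}\|\le M$, with $M$ chosen below. Assume this for $k<N$. For small $\delta$, Lemma 3.1(c) applies up to iterate $N$, and $\|d^{(k)}\|^2\le2C\delta M\alpha^{(k)}\le\alpha^{(k)}$. By (2.2), the vectors $r$ and $s$ at iterate $N$ are then bounded independently of $M$. The same holds for $p=\mu\Lambda^{-1}e-r$. Now

$$\Delta x=(J^TDJ)^{-1}J^TDp-(J^TDJ)^{-1}(g+B\Delta x).$$

The first term is a convex combination of the solutions of the nonsingular $n\times n$ subsystems of $Ju=p$; see [BT90]. Its norm is therefore at most some $M_0$ independent of $M$ and $D$. Further, $J_{\mathcal A}(\bar x)$ has rank $n$ and $s_{\mathcal A}=O(\delta)$, so $\|(J^TDJ)^{-1}\|=O(\delta)$. For small $\delta$, the induction closes with $M=2M_0+1$. ∎

## 4. Specialization to Gaussian random constraints

Let $c_1,\dots,c_m$ be independent centered Gaussian fields on $\mathbb R^n$ with covariance $\exp(-\|x-x'\|^2/2)$. Explicitly, in multi-index notation,

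$$c_i(x)=\exp(-\|x\|^2/2)\sum_{k\in\mathbb N^n}\zeta_{i,k}\frac{x^k}{\sqrt{k!}},\tag{4.1}$$

with independent standard normal $\zeta_{i,k}$. The field is stationary and ergodic, and $\mathbb P(c(0)>0)>0$. Hence $(P)$ almost surely has strictly feasible points. By stationarity, we may take the fixed starting point to be $x^{(0)}=0$.

Throughout this section, $n\to\infty$ and $m/n\to\omega\in(0,\infty)$. "With high probability" means with probability tending to one, and $o(\cdot)$ is understood in probability. We put $\mathcal A=\{i:c_i(0)<0\}$.

### 4.1. Probabilistic estimates

A GOE matrix is symmetric, with independent centered normal entries of variance $2$ on the diagonal and $1$ above it. After division by $\sqrt n$, its empirical spectral distribution tends to the semicircle law on $[-2,2]$, and its smallest eigenvalue tends to $-2$ [AGZ10, Section 2.1]. By (4.1) and stationarity, for fixed $x$ and a fixed unit vector $y$, the matrix

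$$G(x,y)=\sum_iy_i\big(\nabla^2c_i(x)+c_i(x)I\big)\tag{4.2}$$

is GOE and independent of $(c(x),J(x))$. In particular, violated constraints are convex on average.

**Lemma 4.1.** *There is $L_0=L_0(\omega)$ such that, for each fixed $\beta\in(0,2)$, the following holds with high probability for all $\|x\|\le1$.*

*(a) The derivatives of $c$ at $x$ of orders $0,1,2,3$ have norm at most $L_0\sqrt n$ as multilinear maps.*

*(b) For every $p\in\mathbb R^m$ with $\|p\|\le(2-\beta)\sqrt n$, there is $W\succeq0$ with $-c''(x)[W]>c(x)+p$.*

**Proof.** (a) The spectral measure of $c_i$ is standard normal. By Hölder's inequality, a derivative of order $j$ along unit vectors therefore has variance at most $(2j-1)!!$. For $j\le3$, consider the process $y^TD^jc(x)[u_1,\dots,u_j]$, with all arguments in unit balls. Its variance is bounded, and it is Lipschitz in $L^2$, both with absolute constants. The Sudakov–Fernique inequality [AT07, Theorem 2.2.3], applied with a linear comparison process, bounds its expected supremum by $O(\sqrt m+\sqrt n)$. By the Borell–TIS inequality [AT07, Theorem 2.1.1], the supremum exceeds its mean by $\sqrt n$ with exponentially small probability.

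(b) For a GOE matrix with eigenvalues $\lambda_j$, let

$$\Psi=\frac1n\sum_j\big(\lambda_j/\sqrt n+2-\beta/2\big)_- .$$

By the semicircle law, $\mathbb E\Psi$ is bounded away from zero. By the Hoffman–Wielandt inequality, $\Psi$ is $(1/n)$-Lipschitz in the Frobenius norm. Gaussian concentration gives $\mathbb P(\Psi=0)\le\exp(-n^2(\mathbb E\Psi)^2/4)$.

On the event in (a), $G(x,y)/\sqrt n$ is $O(1)$-Lipschitz in $(x,y)$. A union bound over a net with $\exp(O(n))$ points therefore shows that, with high probability,

$$\lambda_{\min}(G(x,y))<-(2-\beta)\sqrt n\qquad\text{for all }\|x\|\le1,\ \|y\|=1.\tag{4.3}$$

Suppose that the convex set $\{-c''(x)[W]-c(x)-p:\ W\succeq0,\ \operatorname{tr}W=1\}$ contains no positive vector. Separation gives a unit vector $y\ge0$ such that $-\operatorname{tr}(G(x,y)W)\le y^Tp$ for all these $W$. This contradicts (4.3). ∎

For independent standard normal $\xi$ and $\zeta$ and for $t\ge0$, integration in polar coordinates gives

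$$F(t)=\mathbb E\big[(\xi+t\zeta)_-^2\,;\ \xi<0\big]=\frac{(1+t^2)(\pi-\arctan t)+t}{2\pi}\ \ge\ \frac{1+t^2}4 .$$

Thus $\omega^*=\max_{t\ge0}(2+t)^2/F(t)$. The derivative of this quotient has the sign of $t-(2t-1)(\pi-\arctan t)$, which is positive for $t\le1/2$ and negative for $t\ge2/3$. The maximizer is $t^*\approx0.620$. The only numerical facts needed below are $t^*<2/3$ and $4<\omega^*<12$. Let

$$T(t)=\sqrt{\omega F(t)}-t.$$

Then $T>0$ everywhere if $\omega>4$, and $T>2$ everywhere if $\omega>\omega^*$. If $\omega<\omega^*$, then $T(t^*)<2$.

**Lemma 4.2.** *With $c$ and $J$ evaluated at $0$, and for each fixed $\tau>0$,*

$$\min_{\|u\|\le\tau}\|(c_{\mathcal A}+J_{\mathcal A}u)_-\|=\Big(\min_{0\le t\le\tau}T(t)_++o(1)\Big)\sqrt n,\tag{4.4a}$$

$$\min_{\|u\|=1}\|(J_{\mathcal A}u)_-\|\ge\big(\sqrt\omega/2-1-o(1)\big)\sqrt n.\tag{4.4b}$$

**Proof.** We use Gordon's comparison theorem in the form of [TOH14, Theorem II.1]. Let the matrix $Z$ and the vectors $h_1,h_2$ have independent standard normal entries. Let $U$ and $Y$ be compact, let $\psi$ be continuous, and put

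$$\Phi=\min_{u\in U}\max_{y\in Y}\big\{y^TZu+\psi(u,y)\big\},\qquad\phi=\min_{u\in U}\max_{y\in Y}\big\{\|u\|h_1^Ty+\|y\|h_2^Tu+\psi(u,y)\big\}.$$

Then $\mathbb P(\Phi<a)\le2\mathbb P(\phi\le a)$ for all $a$. If the sets are convex and $\psi$ is convex-concave, then also $\mathbb P(|\Phi-a|>b)\le2\mathbb P(|\phi-a|\ge b)$ for $b>0$.

Condition on $c(0)$, and take $Z=-J_{\mathcal A}$ and $Y=\{y\ge0:\|y\|\le1\}$. For (4.4a), let $U$ be the ball of radius $\tau$ and let $\psi=-y^Tc_{\mathcal A}$. Then $\Phi$ is the left-hand side of (4.4a). With high probability $h_1$ has a positive component, and then

$$\phi=\min_{0\le t\le\tau}\big(\|(th_1-c_{\mathcal A})_+\|-t\|h_2\|\big)_+ .$$

By the law of large numbers, the expression being minimized, divided by $\sqrt n$, tends to $T(t)_+$. The convergence is uniform, since these functions of $t$ are $O(1)$-Lipschitz with high probability.

For (4.4b), let $U$ be the unit sphere and let $\psi=0$. Then $\phi=(\|(h_1)_+\|-\|h_2\|)_+$, where $\|(h_1)_+\|^2=(\omega/4+o(1))n$. ∎

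### 4.2. A successful run below the threshold

We now construct a run to a point where oscillation increases all slacks at once. Theorem 3.1(ii) is not enough for this, because the run must travel a distance of order one and meets new constraints on the way.

**Lemma 4.3.** *Let $\omega<\omega^*$. With high probability, for every $\varepsilon>0$, some finite run from $x^{(0)}=0$ with slacks (1.1) reaches a point $x$ at which $-c''(x)[W]>0$ for some $W\succeq0$.*

**Proof.** *The path.* Let $u$ be the least-norm minimizer in (4.4a) for $\tau=t^*$. With high probability $J_{\mathcal A}^Tc_{\mathcal A}\ne0$, so $u\neq0$. Write $u=t_0\hat u$, where $\|\hat u\|=1$ and $0<t_0<2/3$. By (4.1),

$$c(t\hat u)=\exp(-t^2/2)\,P(t),\qquad P(t)=\sum_{j\ge0}\xi_j\frac{t^j}{\sqrt{j!}},$$

where $\xi_0=c(0)$ and $\xi_1=J(0)\hat u$. The vector $u$ depends only on $c(0)$ and $J_{\mathcal A}(0)$. Given these, the components $\xi_{1,i}$ for $i\notin\mathcal A$ and all components of $\xi_j$ for $j\ge2$ are independent standard normal variables.

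For $0\le t\le t_0$, put $\ell=t_0-t$ and

$$b=\xi_0+t_0\xi_1,\qquad z(t)=\sum_{j\ge2}\xi_j\frac{t^{j-1}(t+j\ell)}{\sqrt{j!}},\qquad\Gamma(t)=\exp(t^2/2)(1+\ell t).$$

Since $P+\ell P'=b+z$, we have

$$c(t\hat u)+\frac{\ell}{1+\ell t}\,J(t\hat u)\hat u=\frac{b+z(t)}{\Gamma(t)}.\tag{4.5}$$

Let $v_i(t)=(b_i)_-$ if $i\in\mathcal A$ or $\xi_{0,i}+t\xi_{1,i}<0$, and let $v_i(t)=0$ otherwise. Put $q=\max\{T(t^*)_+^2,\ \omega/3\}$, so that $q<4$. We claim that

$$\sup_{0\le t\le t_0}\frac{\|v(t)-z(t)\|^2}{\Gamma(t)^2}\le(q+o(1))n.\tag{4.6}$$

*Proof of (4.6).* We have $\|v(t)\|^2=\|(b_{\mathcal A})_-\|^2+mQ(t,t_0)$, where

$$Q(t,\tau)=\frac1m\sum_i(\xi_{0,i}+\tau\xi_{1,i})_-^2\ \mathbf 1\{0\le\xi_{0,i}<-t\xi_{1,i}\}.$$

By (4.4a), $\|(b_{\mathcal A})_-\|^2\le(q+o(1))n$. The function $Q$ has the same law as if all pairs $(\xi_{0,i},\xi_{1,i})$ were independent and standard normal. It is nondecreasing in both arguments and has a continuous mean, so it converges to that mean uniformly on $[0,1]^2$.

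To bound the mean for $t\le\tau$, substitute $\xi_{0,i}=a|\xi_{1,i}|$ and bound the density of $\xi_{0,i}$ by $1/\sqrt{2\pi}$. Since $\mathbb E\zeta_-^3=2/\sqrt{2\pi}$,

$$\mathbb EQ(t,\tau)\le\frac1\pi\int_0^t(\tau-a)^2\,da\le\frac\tau{2\pi}(2\tau t-t^2).$$

As $2t_0t-t^2=t^2+2\ell t\le\Gamma^2-1$, we obtain, uniformly in $t$,

$$\|v(t)\|^2\le qn+\frac{t_0}{2\pi}(\Gamma^2-1)m+o(n).\tag{4.7}$$

Given $c(0)$ and $J(0)$, the vector $v(t)$ is fixed and the components of $z(t)$ are independent centered normal variables. For $j\ge1$,

$$t+(j+1)\ell\le t+2j\ell,\qquad\frac{t\,(t+(j+1)\ell)}{j+1}\le t\Big(\frac t2+\ell\Big)\le\frac{t_0^2}2 .$$

The variance of each component of $z(t)$ is therefore

$$\sum_{j\ge1}\frac{t^{2j}(t+(j+1)\ell)^2}{(j+1)!}\le\frac{t_0^2}2\sum_{j\ge1}\frac{t^{2j-1}(t+2j\ell)}{j!}=\frac{t_0^2}2\big(\exp(t^2)(1+2\ell t)-1\big)\le\frac{t_0^2}2(\Gamma^2-1).$$

Since $t_0<2/3$, we have $t_0^2/2+t_0/(2\pi)<1/3$. At the points of any finite equidistant grid in $[0,t_0]$, (4.7) and the law of large numbers now give $v^Tz=o(n)$ and

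$$\|v-z\|^2\le qn+\tfrac m3(\Gamma^2-1)+o(n)\le(q+o(1))\,n\,\Gamma^2.$$

By (4.5) and Lemma 4.1(a), $z$ is $O(\sqrt n)$-Lipschitz. Also, $\|v(t)-v(t')\|^2=m|Q(t,t_0)-Q(t',t_0)|$. Taking the grid arbitrarily fine proves (4.6).

*The run.* By (4.6), Lemma 4.1(b) applies with $p=(v-z)/\Gamma$ for all $t\in[0,t_0]$. Together with (4.5), it gives, for each $t$, a matrix $W\succeq0$ with

$$\frac\ell{1+\ell t}\,J(t\hat u)\hat u-c''(t\hat u)[W]>\frac{b+v(t)}{\Gamma(t)}.\tag{4.8}$$

The same holds for the one-sided limits of the step function $v$ inside the interval. At $t=t_0$ we have $\ell=0$ and $b+v=b_+\ge0$, so $-c''(u)[W]>0$. By continuity, $-c''(t_1\hat u)[W]>0$ for some $t_1\in(0,t_0)$. It remains to reach $t_1\hat u$.

For $t\le t_1$, multiplying (4.8) by $(1+\ell t)/\ell$ gives (3.7) for $x(t)=t\hat u$ and

$$\sigma(t)=s^{(0)}+\int_0^t\frac{\exp(-a^2/2)}{t_0-a}\,\big(b+v(a)\big)\,da .$$

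We check that $\sigma>0$. If $i\in\mathcal A$ or $b_i\ge0$, then $\sigma_i$ is nondecreasing. Otherwise, $\xi_{1,i}<0$ and $b_i=-|\xi_{1,i}|(t_0-a_i)$, where $a_i=\xi_{0,i}/|\xi_{1,i}|$. The $i$th integrand vanishes for $a>a_i$, and its magnitude is less than $|\xi_{1,i}|$ for $a<a_i$. Since $a_i|\xi_{1,i}|=c_i(0)\le s_i^{(0)}$, the component $\sigma_i$ stays positive.

Applying Lemma 3.2 successively on the finitely many intervals where $v$ is constant gives the run. ∎

### 4.3. The threshold

We can now state the main result. Note that $-J(x)^Tc(x)_-$ is the gradient of the constraint violation $\frac12\|c(x)_-\|^2$.

**Theorem 4.1.** *Let $c$ be given by (4.1), let $m/n\to\omega\in(0,\infty)$, and let $\omega^*$ be given by (1.2). Start from $x^{(0)}=0$ with slacks (1.1). There is a constant $C$, depending only on $\omega$, such that the following holds with high probability.*

*(i) If $\omega>\omega^*$, then for every $\varepsilon\le1/C$, every run and every $N$,*

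$$\|x^{(N)}\|+\sum_{k<N}\alpha^{(k)}\le C\varepsilon,\qquad\|c(x^{(N)})_-\|\ge\frac{\sqrt n}C,\qquad\|J(x^{(N)})^Tc(x^{(N)})_-\|\ge\frac nC.\tag{4.9}$$

*(ii) If $\omega<\omega^*$, then for every $\varepsilon>0$ and every $\hat x$ with $c(\hat x)>0$, some finite run ends at $(\hat x,c(\hat x))$.*

*(iii) If $\omega>4$ and $\varepsilon\le1/C$, then a run satisfies (4.9) whenever $N\le1/(C\varepsilon)$, and whenever $\|\Delta x^{(k)}\|\le1/(C\varepsilon)$ for all $k<N$. A shift run satisfies (4.9) for all $N$.*

**Proof.** Let $\omega>4$. We verify (3.1) at $\bar x=0$ with $L=L_0\sqrt n$ and with $\gamma$ depending only on $\omega$. Lemma 4.1(a) gives (3.1a), and (4.4b) gives (3.1b).

By (4.4b) and $\|c(0)\|\le L$, the function $\|(c_{\mathcal A}+J_{\mathcal A}u)_-\|$ has a global minimizer $u^*$ in a ball of fixed radius $\tau$. Let $T_0=\min_{t\le\tau}T(t)>0$, and let $y$ be $(c_{\mathcal A}+J_{\mathcal A}u^*)_-$ normalized to unit length. Optimality gives $J_{\mathcal A}^Ty=0$. Hence, by (4.4a),

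$$y^Tc_{\mathcal A}=y^T(c_{\mathcal A}+J_{\mathcal A}u^*)=-(T_0+o(1))\sqrt n,$$

which gives (3.1c).

In Lemma 3.1 we have $\delta\le\varepsilon\sqrt m/L=O(\varepsilon)$. The first two inequalities of (4.9) therefore hold in the cases listed in (iii). The third follows from the first for small $\varepsilon$. Indeed, $\|J(0)^Tc(0)_-\|=(\sqrt{\omega/2}+o(1))n$ by independence, and $J^Tc_-$ is $2L^2$-Lipschitz on the unit ball. This proves (iii).

If $\omega>\omega^*$, then $T_0>2$. Extend $y$ by zeros. Since it depends only on $c(0)$ and $J(0)$, the matrix $G(0,y)$ is GOE. By (4.2) and the bound on third derivatives,

$$\sum_iy_i\nabla^2c_i(x)\succeq\big(T_0-2-o(1)-L_0\|x\|\big)\sqrt n\,I\qquad\text{for }\|x\|\le1 .$$

Thus case (a) of Lemma 3.1 holds once $2\gamma L_0<T_0-2$. This proves (i).

For (ii), follow the run of Lemma 4.3. At its endpoint, apply Lemma 3.2 with constant $x(t)$ and linearly increasing $\sigma(t)$. This makes all slacks as large as we please. The step $d=\hat x-x$ with small $\alpha$ is then admissible. A last step with $d=0$ and $\alpha=1$ gives $s=c(\hat x)$. ∎

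By (i), above the threshold the step lengths tend to zero, and no limit point is feasible or even stationary for the constraint violation. These are the features of the Wächter–Biegler example.

For $\omega>4$, the point $(0,c(0)_+)$ is blocked with high probability, and any $n$ rows of $J(0)$ are almost surely independent. Hence the primal-dual methods of Corollary 3.1 already fail in this range for small $\varepsilon$. How small $\varepsilon$ must be for this last conclusion depends on the instance.

## 5. Comparison with penalty-barrier methods

One may suspect that the failure in Theorem 4.1 merely reflects a difficult problem. We therefore also treat an easy one, that of locating a point from its distances to known anchors.

Let the sought point be the origin, and let the anchors $a_1,\dots,a_m$ be independent standard normal vectors in $\mathbb R^n$. With a tolerance $\theta>0$, the $2m$ constraints are

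$$\theta+q_i(x)\ge0,\qquad\theta-q_i(x)\ge0,\qquad q_i(x)=\|x-a_i\|^2-\|a_i\|^2 .\tag{5.1}$$

The failure result below also permits *slack resets* $s_i\leftarrow\max\{s_i,c_i(x)\}$ between steps.

**Theorem 5.1.** *Fix $\theta,\varepsilon>0$, put $\rho_0=\sqrt\theta+\sqrt\varepsilon$, and fix $\rho_2\ge\rho_1>\rho_0$. There is a constant $C$, depending only on these numbers, such that for every $n\ge1$ and $m\ge Cn$, the following holds for (5.1) with probability at least $1-C\exp(-m/C)$.*

*(i) Every stationary point of $\|c(x)_-\|^2$ is feasible.*

*(ii) For every $x^{(0)}$ with $\rho_1\le\|x^{(0)}\|\le\rho_2$, no run with initial slacks (1.1) has a feasible iterate or limit point, even if slack resets are used.*

*The radius $\rho_0$ is sharp. If $\|x^{(0)}\|<\rho_0$, then for any anchors some finite run with initial slacks (1.1) ends at the feasible point $(0,c(0))$.*

**Proof.** We use a uniform law of large numbers. Let $\varphi$ be a fixed Lipschitz function, and let $u_1,u_2\in\mathbb R^n$ and $\tau\in\mathbb R^2$ range over balls of fixed radii. For any prescribed accuracy and a large enough $C$, all the averages $\frac1m\sum_i\varphi(a_i^Tu_1,a_i^Tu_2,\tau)$ are that close to their means, with the probability stated in the theorem. To see this, apply Gaussian concentration on a net of $\exp(O(n))$ points. The averages are $O(1)$-Lipschitz in $(u_1,u_2,\tau)$ when the matrix of anchors has norm at most $3\sqrt m$, which fails with exponentially small probability.

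(i) Let $\psi_\tau(t)=\operatorname{sign}(t)(|t|-\tau)_+$. Since $q_i(x)=\|x\|^2-2a_i^Tx$,

$$x^T\nabla\big(\tfrac12\|c(x)_-\|^2\big)=\sum_i\psi_\theta(q_i(x))\big(q_i(x)+\|x\|^2\big).\tag{5.2}$$

If $\|x\|^2\le\theta$, each violated constraint contributes a positive term, and the other terms vanish. If $\|x\|^2>\theta$, put $\hat x=x/\|x\|$ and $\tau=\theta/\|x\|\le\sqrt\theta$. Then

$$\psi_\theta(q_i(x))\ge\|x\|\,\psi_\tau(\sqrt\theta-2a_i^T\hat x).$$

The mean of the last factor is positive, uniformly for $\tau\in[0,\sqrt\theta]$. The uniform law gives $\sum_i\psi_\theta(q_i(x))>0$. Thus every $x$ with $\|x\|^2>\theta$ is infeasible and makes (5.2) positive. This proves (i).

(ii) Consider the convex constraints $c_i=\theta+q_i$. For these, $R_i\ge0$ in (2.2), and $r_i^{(0)}=\min\{0,c_i(x^{(0)})-\varepsilon\}\le0$. The inequality $r_i\ge r_i^{(0)}$ is therefore preserved by steps, shortened steps and resets. Hence every point $x$ on the polygonal path through the iterates satisfies

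$$q_i(x)>\min\{-\theta,\ q_i(x^{(0)})-\varepsilon\}\quad\text{for all }i.$$

The path thus avoids $x$ if some anchor $a$ satisfies

$$2a^Tx>\|x\|^2+\theta,\qquad2a^T(x-x^{(0)})>\|x\|^2-\|x^{(0)}\|^2+\varepsilon.\tag{5.3}$$

Let $\rho=\|x^{(0)}\|$ and $\beta=\sqrt\theta/\rho_0$, and let $x$ lie on the sphere $\|x-x^{(0)}\|=(1-\beta)\rho$. The half-spaces (5.3) have nonzero normals, so they intersect unless the normals point in opposite directions. That happens only for $x=\beta x^{(0)}$, where (5.3) reads

$$\beta\rho^2+\frac\theta\beta<2a^Tx^{(0)}<(1+\beta)\rho^2-\frac\varepsilon{1-\beta}.$$

This also has solutions, since $\theta/\beta+\varepsilon/(1-\beta)=\rho_0^2<\rho^2$.

Let $\varphi$ be the positive part of the smaller of the two margins in (5.3). Its mean is positive and continuous in $(x,x^{(0)})$. By rotation invariance we may compute it with $x$ and $x^{(0)}$ in a fixed plane, so compactness gives a positive lower bound independent of $n$. By the uniform law, for every such pair some anchor satisfies (5.3). The path therefore never meets the sphere. On and inside the sphere, $\|x\|\ge\beta\rho>\sqrt\theta$, and such points are infeasible by the proof of (i).

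Finally, let $\rho=\|x^{(0)}\|<\rho_0$. For any $\beta\in[0,1]$, we have $q_i(\beta x^{(0)})=\beta q_i(x^{(0)})-\beta(1-\beta)\rho^2$ and $r^{(0)}\le\beta(c(x^{(0)})-\varepsilon e)$. Hence

$$c(\beta x^{(0)})-r^{(0)}\ge\big(\beta\varepsilon+(1-\beta)\theta-\beta(1-\beta)\rho^2\big)e>0.$$

Apply Lemma 3.2 on $[0,1]$ with $W=0$, $x(t)=(1-t)x^{(0)}$ and $\sigma(t)=c(x(t))-r^{(0)}-\eta te$ for a small $\eta>0$. Then take a step with $d=0$ and $\alpha=1$. ∎

A stationary point of the penalty-barrier function $f(x)-\mu\sum_i\ln s_i+\|c(x)-s\|^2/(2\mu)$ satisfies $s_i(s_i-c_i)=\mu^2$ and $\mu g=J^T(s-c)$. If $x$ converges along a sequence $\mu\to0^+$, then $s-c\to c_-$, so $J^Tc_-=0$ in the limit. By part (i), every limit point of a penalty-barrier trajectory for (5.1) is feasible. The failure in part (ii) is therefore caused by the method's treatment of the slack equations.

## 6. Summary and discussion

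Apart from the case $\kappa=0$, a blocked point traps every method in the Wächter–Biegler class exactly when some Farkas combination of its active constraints has a positive definite Hessian. For the Gaussian constraints (4.1) and small initial slacks on the violated constraints, this local mechanism also decides global reachability. Above $m/n=\omega^*$ no run leaves a small ball, and below it some run reaches any given strictly feasible point. The range constraints show that the whole class can fail even when the constraint violation has no infeasible stationary point.

The successful runs of Theorem 4.1(ii) establish that the threshold is sharp, but they do not constitute a practical algorithm. For $\omega<4$ we have not shown that Newton directions succeed. The cases $\kappa=0$ and $\omega=\omega^*$ remain open, as does the effect of tunneling in the shift reformulation. The results also do not say that a solver with a restoration phase fails. They show that, in the regimes of Theorems 4.1(i) and 5.1(ii), it must take steps outside Algorithm 2.1 in order to succeed.
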